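\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EFoo}{\ensuremath{\mathrm{EF}^1_1}}
\newcommand{\EFp}{\ensuremath{\mathrm{EF}^{+1}}}
\newcommand{\Burst}{\textsc{Burst}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Approximate Envy-Freeness in Online Fair Division:\\
The Optimal Factor Is $\Theta(1/\sqrt{\log\log n})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy when indivisible goods arrive one at a time and each must be given at once, and permanently, to one of $n$ agents. A prediction of each agent's maximum item value (MIV) is known to permit a constant approximation to proportionality up to one good (PROP1), but no approximation to envy-freeness up to one good (EF1). We show that envy-freeness becomes approximable when the envious agent may \emph{add} a good to her bundle, as she may in PROP1, and we determine the optimal factor: against an adaptive adversary it is $\Theta(1/\sqrt{\log\log n})$. We first prove that no algorithm does better, even if it is randomized, knows the number of goods, and may also remove a good from the envied bundle. We then attain this factor with a deterministic polynomial-time algorithm whose guarantee does not depend on the number of goods. The guarantee tolerates one-sided prediction error and extends to monotone submodular valuations.
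\end{abstract}

\section{Introduction}

A platform that hands out compute capacity, impressions or service requests has to place each item before it sees the next. Its users tend to judge the result by comparison. A team that has received a reasonable share of a cluster will still object if another team has received a hundred times as much. We ask how well such pairwise comparisons can be controlled when the platform knows only the scale of the items to come.

We work in the \emph{online fair division} model, in which an adversary reveals indivisible goods in sequence and may react to all earlier decisions. Offline, envy-freeness up to one good (EF1) can always be achieved \citep{lipton}. Online, it has no positive approximation. This remains true when the algorithm knows each agent's total value, for three or more agents \citep{npt}, and when it knows each agent's entire multiset of values, for five or more \citep{ntfreq}.

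\citet{choo} therefore turned to proportionality up to one good (PROP1) and introduced \emph{maximum item value} (MIV) predictions, which consist of one number per agent. They obtained $1/n$-PROP1 from these predictions and proved that EF1, MMS and PROPX stay inapproximable. They read this as evidence that PROP1 is the only viable benchmark under such weak information. Later work improved their factor to a constant and showed that, without predictions, no factor independent of the number of goods is possible \citep{dusun,ntgaps}.

These results leave envy largely uncontrolled: under a constant approximation to PROP1, an agent may value another bundle at $\Omega(n)$ times her own. Moreover, PROP1 and EF1 differ in two respects. The first compares an agent with the \emph{average} bundle and lets her \emph{add} a good. The second compares her with \emph{every} bundle and lets her \emph{remove} a good. Which difference causes the impossibility? In particular, can an online algorithm compete with every bundle if it is allowed the same added good as in PROP1?

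\subsection{Our Contributions and Paper Outline}

We answer this question up to a constant factor. We consider envy-freeness up to one added good (\EFp) and the weaker notion of envy-freeness up to one added and one removed good (\EFoo) of \citet{barman}.

\begin{theorem}\label{thm:main}
With perfect MIV predictions and against an adaptive adversary, the best approximation factor that an online algorithm can guarantee is $\Theta(1/\sqrt{\log\log n})$ as $n\to\infty$, both for \EFp{} and for \EFoo.
\end{theorem}

\textbf{1. No constant factor is possible (Section~\ref{sec:lower}).}
We construct an adversary that limits every algorithm to $O(1/\sqrt{\log\log n})$-\EFoo{} (Theorem~\ref{thm:lower}). Since PROP1 has a constant approximation under the same predictions, this separates envy-freeness from proportionality when both are relaxed in the same way.

\textbf{2. A matching algorithm (Section~\ref{sec:upper}).}
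We give a deterministic algorithm that is $\Omega(1/\sqrt{\log\log n})$-\EFp{} for any number of goods (Theorem~\ref{thm:upper}). The earlier techniques that apply to this problem give losses logarithmic in the number of goods or of agents (Section~\ref{sec:related}). Our guarantee degrades gracefully under one-sided prediction error and also holds for monotone submodular valuations (Corollary~\ref{cor:ext}).

Thus the complete inapproximability of EF1 comes from the way the one good is used. Comparing with every bundle has a cost too, but that cost is only $\Theta(\sqrt{\log\log n})$.

\section{Preliminaries and Related Work}

We write $[z]=\{1,\dots,z\}$, and $\log$ is to base two. There are $n\ge2$ agents and a sequence of goods $G=\{g_1,\dots,g_m\}$, where $m$ is unknown to the algorithm. At step $t$ the values $v_i(g_t)\ge0$ are revealed, and $g_t$ must be placed in one of the bundles $A_1,\dots,A_n$. Valuations are additive except in Corollary~\ref{cor:ext}.

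\subsection{Fairness Notions}

Let $\alpha\in(0,1]$. For an allocation $(A_1,\dots,A_n)$, let $v_i^+=\max_{g\in G}v_i(A_i\cup\{g\})$ be the most that agent $i$ can obtain by adding at most one good. The allocation is \emph{$\alpha$-PROP1} if $v_i^+\ge\alpha\,v_i(G)/n$ for all $i$.

\begin{definition}[\EFp]
An allocation is \emph{$\alpha$-\EFp} if $v_i^+\ge\alpha\,v_i(A_j)$ for all $i,j\in[n]$.
\end{definition}

\begin{definition}[\EFoo]
An allocation is \emph{$\alpha$-\EFoo} if, for all $i,j\in[n]$ with $A_j\neq\varnothing$, some $g\in A_j$ satisfies $v_i^+\ge\alpha\,v_i(A_j\setminus\{g\})$.
\end{definition}

Clearly $\alpha$-\EFp{} implies $\alpha$-\EFoo. Averaging over $j$ shows that it also implies $\alpha$-PROP1.

\subsection{Maximum Item Value (MIV) Predictions}

Following \citet{choo}, the algorithm receives numbers $p_1,\dots,p_n$ in advance. They have \emph{one-sided error} $\eps\in[0,1)$ if $(1-\eps)p_i\le\max_g v_i(g)\le p_i$ for all $i$, and they are \emph{perfect} if $\eps=0$. Agents with $p_i=0$ are always satisfied. We divide every other valuation by $p_i$, so all item values lie in $[0,1]$ from now on. Both of our proofs use the following property.

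\begin{definition}
For $C\ge1$, an allocation is \emph{$C$-bounded} if $v_i(A_j)\le C\,(v_i(A_i)+1)$ for all $i,j\in[n]$.
\end{definition}

\begin{lemma}\label{lem:equiv}
An $\alpha$-\EFoo{} allocation is $(1+1/\alpha)$-bounded. Under one-sided error $\eps$, a $C$-bounded allocation is $\frac{1-\eps}{2C}$-\EFp.
\end{lemma}
\begin{proof}
In the first case, $v_i(A_j)\le v_i^+/\alpha+1$ and $v_i^+\le v_i(A_i)+1$. In the second case, an agent with $p_i>0$ has $v_i^+\ge\max\{v_i(A_i),1-\eps\}\ge\frac{1-\eps}{2}(v_i(A_i)+1)$.
\end{proof}

\subsection{Types of Adversaries}

An \emph{adaptive} adversary sees the recipients of all earlier goods before it chooses the next good or stops. A \emph{non-adaptive} adversary fixes the sequence beforehand. Our results concern adaptive adversaries. Some advance information is necessary against them: $\alpha$-\EFoo{} implies $(\alpha/2)$-PROP1, which cannot be guaranteed without predictions for any fixed $\alpha>0$ \citep[Theorem~3.1]{ntgaps}.

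\subsection{Other Related Work}\label{sec:related}

\textbf{Multiplicative Envy.}
The closest result is due to \citet{yang}. They give each agent a seed utility and allocate greedily by value relative to current utility. For a constant seed, the multiplicative envy is logarithmic in the number of goods. Our greedy steps are a truncated form of this rule. Against a non-adaptive adversary, \citet{cohen} show that giving each good to a random agent who values it is, with probability $1-\delta$, $(1-\eps)$-envy-free after the removal of $O(\eps^{-1}\log(n/\delta))$ goods.

\textbf{Additive Envy.}
For values in $[0,1]$, additive envy must grow with $m$ \citep{benade,halpern}. \citet{benade} control it with an exponential potential over pairs of agents, and \citet{ntgaps} combine this with constant PROP1. The same potential with multiplicative slack readily gives $O(\log n)$-bounded allocations. Our weights are a version of this potential, replenished when an agent's scale changes, in the spirit of \citet{dusun}.

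\textbf{Other Techniques.}
Queues with service quotas are familiar from packet scheduling \citep{drr}, and \citet{cohen} keep a separate account for each agent and dyadic scale. Our adversary offers geometrically increasing values and stops at the first refusal, a device that appears in the two-agent construction of \citet{ntgaps}. The new elements are the recursive amplification of this device across groups of agents, and the coupling of the queue with the potential.

\section{Constant Factors Fail in General}\label{sec:lower}

Known impossibility proofs for PROP1 let an agent's values grow repeatedly, so that her earlier gains become worthless. MIV predictions prevent this. Our adversary uses the number of agents instead. It treats many agents alike, observes which of them were unlucky, and continues with those.

\begin{theorem}\label{thm:lower}
Let $C\ge2$ be an integer and let $\log\log n\ge192C^2$. There is an adaptive adversary, consistent with perfect predictions $p_1=\dots=p_n=1$, against which every sequence of decisions ends in an allocation that is not $C$-bounded, and hence not $\frac1{C-1}$-\EFoo. This holds even if $m$ is announced in advance.
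\end{theorem}

\begin{proof}[Proof sketch]
We use groups $X_0,X_1,\dots,X_H$. A \emph{burst} at level $h$ is an interval in which many members of $X_h$ each receive $N_h$ goods. To produce one, we let members of $X_h$ watch $8C$ consecutive bursts at level $h-1$, with values that increase geometrically from one burst to the next. If they keep pace with each burst at rate $1/(4C)$, they collect $N_h\ge2N_{h-1}$ goods. Otherwise many of them lose more in the latest burst than $C$ times what they have gained, and we keep only those agents.

A burst at level $H$ is too long for a waiting member of $X_0$ to tolerate, so the algorithm must fall behind at some level in every round. A failure at level $h$ increases the envy of $X_h$ and undoes at most $2^{O(C)}$ failures at level $h-1$ (somewhat more when $h=2$). Only $O(C)$ levels can afford to fail at all. Hence the algorithm survives $2^{O(C^2)}$ rounds, and a population doubly exponential in $C^2$ lasts that long. The full proof is in Appendix~\ref{app:lower}.
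\end{proof}

Because the adversary defeats every sequence of decisions, it defeats a randomized algorithm with probability one.

\section{An Optimal Algorithm with MIV Predictions}\label{sec:upper}

We measure each good relative to what an agent already holds. Goods of large relative value can be allocated greedily, because each agent can receive only a few of them. If all relative values are below $1/\operatorname{polylog}n$, a potential over pairs of agents works. The difficulty lies in the range between, and in the fact that one good can lie in different ranges for different agents.

Let $W$ be the least integer with $W\ge16$ and $2^{W^2}\ge2\log n$, so that $W=O(\sqrt{\log\log n})$. Put
\[
L=2^{W^2},\qquad Q=4^W,\qquad \gamma=1/W^2 .
\]
Note that $L^\gamma=2$. When $g_t$ arrives, define the \emph{epoch} and the \emph{relative value} of agent $i$ by
\[
e_i=\min\{L,\lfloor\log(1+v_i(A_i))\rfloor\},\qquad \rho_i=v_i(g_t)/2^{e_i}.
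\]
Call $i$ \emph{light} at this step if $\rho_i\le L^{-2}$, and \emph{very light} if $\rho_i\le L^{-5}$. For a light agent put $x_i=L\rho_i\le1/L$.

\textbf{Tickets.}
For each agent $i$ and each integer \emph{level} $a$ with $5W\le a<5W^2$, there is a \emph{ticket} $(i,a)$ with \emph{quota}
\[
\mu(a)=\lceil 2^{5W-a/W}\rceil .
\]
The ticket is \emph{active} if $2^{-a-1}<\rho_i\le2^{-a}$. All tickets stand in one queue, initially in any order. The \emph{stamp} of a ticket is the last step at which it moved to the back, or $0$ if it has never moved. Stamps are therefore nondecreasing along the queue.

\textbf{Weights.}
We keep weights $w_{ij}$, initially $1$ for $i\ne j$ and always $0$ for $i=j$. Let $\lambda_i=\sum_j w_{ij}$ and $\Phi=\sum_i\lambda_i$. The \emph{observers} of $j$ at the current step are
\[
\Gamma(j)=\{\,i\ne j:\ i\text{ is light, and }(\rho_i\ge\rho_j/L\ \text{ or }\ \rho_j\le2^{-L})\,\}.
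\]
A light agent $j$ is \emph{cheap} if $\sum_{i\in\Gamma(j)}w_{ij}x_i\le4\lambda_jx_j$. If all agents are light then a cheap agent exists, because the left-hand sides sum to at most $\sum_i\lambda_ix_i$.

Cheap agents obtain goods through \emph{claims}, defined below. Let $R_j(\tau)$ be the sum of the relative values $\rho_j$, each taken at its own step, over the claims made so far by $j$ after step $\tau$. Agent $j$ is \emph{$\tau$-eligible} if
\[
\rho_j>2^{-L}\qquad\text{and}\qquad R_j(\tau)<Q\,\rho_j^{1+\gamma}.
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (processing of the good $g_t$)
\smallskip\hrule
\begin{enumerate}
\item If $\max_j\rho_j>2^{-5W}$, give $g_t$ to an agent attaining the maximum (a \emph{greedy step}).
\item Otherwise, if all agents are very light, let a cheap agent make a claim.
\item Otherwise, let $(j^*,a)$ be the first active ticket in the queue, and let $\tau$ be its stamp. If some agent is cheap and $\tau$-eligible, let one such agent make a claim. If not, use the ticket $(j^*,a)$.
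\end{enumerate}
\emph{Claim by $j$.} Give $g_t$ to $j$. Multiply $w_{ij}$ by $1+x_i$ for every $i\in\Gamma(j)$. Multiply $w_{j\ell}$ by $1-8x_j$ for every $\ell$.

\smallskip\noindent
\emph{Use of $(j^*,a)$} (a \emph{ticket step}). Give $g_t$ to $j^*$. Multiply $w_{ij^*}$ by $1+x_i$ for every very light $i\in\Gamma(j^*)$. If this is the ticket's $\mu(a)$-th use after its stamp, move it to the back.

\smallskip\noindent
\emph{After every step.} If the recipient $j$ has entered a new epoch, add $1$ to $w_{j\ell}$ for every $\ell\ne j$.
\smallskip\hrule\medskip

Before stating the guarantee, we explain the square root. While a ticket waits, another agent may use tickets of many levels. Quotas halve every $W$ levels, so these uses total $O(W)$ times the waiting ticket's quota. An agent must also be able to afford one wait that is never repaid, which limits the largest quota to $2^{O(W)}$. The quotas can thus halve $O(W)$ times, and the queue covers $O(W^2)$ levels. The weights take over after $\Theta(\log\log n)$ levels, which gives $W^2=\Theta(\log\log n)$.

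\begin{theorem}\label{thm:upper}
On every sequence of goods with values in $[0,1]$, the allocation of Algorithm~1 is $114W$-bounded after every step. Given perfect MIV predictions, its output is therefore $\frac1{228W}$-\EFp.
\end{theorem}

\begin{proof}[Proof sketch]
The queue protects agents with larger relative values, and the weights protect light agents. Two facts show that neither mechanism disrupts the other.
\begin{enumerate}
\item While a ticket waits, each agent claims at most $8^W$ of the goods for which that ticket is active. Indeed, once relative values are small enough, eligibility forces $\log(1/\rho_j)$ to fall geometrically from claim to claim.
\item The potential satisfies $\Phi\le3n^2L$ throughout, although ticket steps increase it.
\end{enumerate}
The second fact is the main step. When a ticket is used, every light agent is either not cheap or not eligible. An agent who is not cheap passes her part of the increase on to her own observers, at a discount. An ineligible agent has either a negligible value or recent claims, and the decrease in $\Phi$ from those claims pays for her part. The stamps ensure that no claim is charged too often. The full proof is in Appendix~\ref{app:upper}.
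\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}. The algorithm runs in polynomial time on rational inputs; eligibility is tested by raising both sides to the power $W^2$.

Next, we allow inaccurate predictions and non-additive valuations. The extension depends on the guarantee holding for adaptive sequences, because the values we supply depend on earlier decisions.

\begin{corollary}\label{cor:ext}
Suppose that each $v_i$ is monotone and submodular with $v_i(\varnothing)=0$, and that the MIV predictions have one-sided error $\eps$. There is a deterministic online algorithm that sees only the marginal value of the current good to each agent's own bundle and returns a $\frac{1-\eps}{228W+2}$-\EFp{} allocation.
\end{corollary}
\begin{proof}
Run Algorithm~1 on the additive values $\tilde v_i(g_t)=v_i(A_i\cup\{g_t\})-v_i(A_i)\in[0,1]$, computed from the bundles held when $g_t$ arrives. For the final bundles, telescoping gives $\tilde v_i(A_i)=v_i(A_i)$. As in the greedy analysis of \citet{lehmann}, monotonicity and submodularity give $v_i(A_j)\le v_i(A_i\cup A_j)\le v_i(A_i)+\tilde v_i(A_j)$. The allocation is thus $(114W+1)$-bounded. The second part of Lemma~\ref{lem:equiv} uses only monotonicity, so it applies.
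\end{proof}

\textbf{Discussion.}
Theorem~\ref{thm:main} is asymptotic. We have not optimized the constants, and the separation from PROP1 appears only for extremely large $n$. The positive message is that a single number per agent bounds all pairwise comparisons, for any number of goods, by a factor that barely depends on the number of agents.

\section{Conclusion}

MIV predictions support approximate envy-freeness as well as approximate proportionality, provided both are relaxed by an added good. The optimal factors differ: a constant for proportionality and $\Theta(1/\sqrt{\log\log n})$ for envy-freeness.

Two questions seem especially natural. Our adversary selects agents after seeing how they were treated, so can a randomized algorithm achieve a constant factor with high probability against a non-adaptive adversary? And does the same rate govern envy for chores or for agents with unequal entitlements?

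\section*{Impact Statement}
This work is theoretical. Its guarantees concern reported values, and it does not address incentives to misreport them.

\begin{thebibliography}{99}
\bibitem[Barman and Krishnamurthy(2019)]{barman}
S.~Barman and S.~K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{AAAI}, 2019.

\bibitem[Benad\`e et~al.(2018)]{benade}
G.~Benad\`e, A.~M. Kazachkov, A.~D. Procaccia, and C.-A. Psomas. How to make envy vanish over time. In \emph{EC}, 2018.

\bibitem[Choo et~al.(2026)]{choo}
D.~Choo, W.~Fu, D.~Khu, T.~Y. Neoh, T.-Y. Poon, and N.~Teh. Approximate proportionality in online fair division. In \emph{ICML}, 2026. arXiv:2508.03253.

\bibitem[Cohen et~al.(2026)]{cohen}
S.~Cohen, N.~Teh, and M.~Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.

\bibitem[Du and Sun(2026)]{dusun}
Y.~Du and A.~Sun. Online fair division: Pushing the frontier of approximate proportionality. arXiv:2609.13650, 2026.

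\bibitem[Halpern et~al.(2025)]{halpern}
D.~Halpern, A.~Psomas, P.~Verma, and D.~Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. In \emph{EC}, 2025.

\bibitem[Lehmann et~al.(2006)]{lehmann}
B.~Lehmann, D.~Lehmann, and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior}, 55(2):270--296, 2006.

\bibitem[Lipton et~al.(2004)]{lipton}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem[Neoh et~al.(2025)]{npt}
T.~Y. Neoh, J.~Peters, and N.~Teh. Online fair division with additional information. arXiv:2505.24503, 2025.

\bibitem[Neoh and Teh(2026a)]{ntgaps}
T.~Y. Neoh and N.~Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026.

\bibitem[Neoh and Teh(2026b)]{ntfreq}
T.~Y. Neoh and N.~Teh. Online fair division with frequency predictions. arXiv:2610.34625, 2026.

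\bibitem[Shreedhar and Varghese(1996)]{drr}
M.~Shreedhar and G.~Varghese. Efficient fair queuing using deficit round-robin. \emph{IEEE/ACM Transactions on Networking}, 4(3):375--385, 1996.

\bibitem[Yang et~al.(2024)]{yang}
Z.~Yang, L.~Liao, Y.~Gao, and C.~Kroer. Online fair allocation with best-of-many-worlds guarantees. arXiv:2408.02403, 2024.
\end{thebibliography}

\appendix
\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
k=8C,\qquad H=2k^2,\qquad T=2^H,\qquad \sigma=2^{k+1}k^H .
\]
Since $k\ge16$, we have $\log((H+1)\sigma^T+1)\le T\log((H+2)\sigma)\le2^{3k^2}=2^{192C^2}$. Hence $n\ge(H+1)\sigma^T+1$. Let $N_0=1$, and for $h\ge1$ let
\[
q_h=2^{h-1},\qquad N_h=kq_h,\qquad
\beta_h=\begin{cases}4C&\text{if }h=1,\\2&\text{if }h\ge2.\end{cases}
\]

The first good has value $1$ for everyone. All later values lie in $[0,1]$, so the predictions are perfect whenever the adversary stops. From the agents who did not receive this good, choose disjoint groups $X_0,\dots,X_H$ of size $\sigma^T$.

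The adversary stops as soon as the allocation is not $C$-bounded. Suppose for a contradiction that this does not happen during the following $T$ rounds. We maintain two invariants at the start of round $r\in[T]$:
\begin{itemize}
\item every group has at least $\sigma S$ members, where $S=\sigma^{T-r}$;
\item every member of $X_0$ values her own bundle at no more than $r-1$.
\end{itemize}

\paragraph{A round.}
All members of $X_0$ begin the round \emph{waiting}. A waiting agent values every good at $1$ and stops waiting once she has received a good. Every value not specified here or below is $0$. The round consists of one call to $\Burst(H)$, defined recursively.

\emph{$\Burst(0)$.} Present goods until $S$ waiting agents have received a good during this call. Return these $S$ agents.

\emph{$\Burst(h)$ for $h\ge1$.} Choose a set $P_1$ of $2^kS$ members of $X_h$ who have not yet been chosen in this round. For $s=1,\dots,k$, put $y_s=\beta_h^{\,s-k}$ and do the following.
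\begin{enumerate}
\item Call $\Burst(h-1)$ and let $B$ be the set it returns. During this call, each member of $P_s$ values every good at $y_s$ until she has received $q_h$ goods in the call.
\item Let $P_{s+1}$ consist of the members of $P_s$ who did receive $q_h$ goods. If $|P_{s+1}|<|P_s|/2$, end the entire round. We then say that the round \emph{fails at level $h$}, with sets $F=P_s\setminus P_{s+1}$ and $B$.
\end{enumerate}
If all $k$ stages finish, return $P_{k+1}$.

Each level is called at most $k^H$ times in a round. So at most $k^H2^kS=\sigma S/2$ members of each $X_h$ with $h\ge1$ are chosen, and at most $k^HS<\sigma S$ members of $X_0$ stop waiting. In particular, the sets $P_1$ can always be chosen. Every set returned by $\Burst(h)$ has at least $S$ members, each of whom received at least $N_h$ goods during that call. At a failure, $|F|\ge2^{k-s}S\ge S$.

\begin{lemma}\label{lem:fail}
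Every round fails at some level $h\in[H]$ after at most $nCT$ goods.
\end{lemma}
\begin{proof}
At every moment of round $r$, some member of $X_0$ is still waiting. She values all goods of the round at $1$ and her own bundle at no more than $r-1$. By $C$-boundedness, no agent has received more than $Cr\le CT$ goods in the round. So the round has at most $nCT$ goods. Since $N_H=4CT>CT$, the call $\Burst(H)$ cannot return.
\end{proof}

After a failure at level $h$, replace $X_h$ by $F$ and $X_{h-1}$ by $B$. Replace every other group $X_\ell$ with $\ell\ge1$ by its members who were not chosen in the round. If $h\ge2$, leave $X_0$ unchanged. All groups keep at least $S$ members, and each member of $X_0$ has gained at most $1$. Both invariants are thus preserved.

\paragraph{Progress.}
For $h\in[H]$, define
\[
d_h=\min_{i\in X_h,\ j\in X_{h-1}}\bigl(v_i(A_j)-C\,v_i(A_i)\bigr).
\]
Initially $d_h=0$, and $C$-boundedness gives $d_h\le C$ at all times.

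\begin{lemma}\label{lem:progress}
A round that fails at level $h$, followed by the replacement of the groups, increases $d_h$ by at least $N_{h-1}\beta_h^{1-k}/2$. If $h\ge2$, it decreases $d_{h-1}$ by at most $N_{h-1}/4$. It decreases no other $d_\ell$.
\end{lemma}
\begin{proof}
Let the failure occur at stage $s$, and take $i\in F$ and $j\in B$. Agent $i$ valued every good of that stage at $y_s$, so $v_i(A_j)$ grew by at least $N_{h-1}y_s$. Her own gain in the round is at most
\[
q_h(y_1+\dots+y_{s-1})+(q_h-1)y_s\le\frac{N_{h-1}y_s}{2C}.
\]
Indeed, for $h=1$ the left side is at most $y_s/(4C-1)$. For $h\ge2$ it is at most $2q_hy_s$, and $N_{h-1}=4Cq_h$. Thus $v_i(A_j)-Cv_i(A_i)$ grew by at least $N_{h-1}y_s/2$, and $y_s\ge\beta_h^{1-k}$.

If $h\ge2$, each member of $B$ was chosen in just one call and gained at most $2q_{h-1}$. So $d_{h-1}$ falls by at most $2Cq_{h-1}=N_{h-1}/4$. For every other $\ell\ge1$, the remaining members of $X_\ell$ gained nothing. Finally, shrinking a group cannot decrease a minimum over it.
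\end{proof}

Let $f_h$ be the number of the $T$ rounds that fail at level $h$, and put $f_{H+1}=0$. By Lemma~\ref{lem:progress},
\begin{equation}\label{eq:count}
\tfrac12f_hN_{h-1}\beta_h^{1-k}-\tfrac14f_{h+1}N_h\le C\qquad\text{for all }h\in[H].
\end{equation}
For $h\ge2$ we have $N_{h-1}=C2^{h+1}$ and $N_h=2N_{h-1}$, so \eqref{eq:count} reads
\[
f_h\le2^{k-h-1}+2^{k-1}f_{h+1}.
\]
As $f_h$ is an integer, downward induction gives $f_h=0$ for all $h\ge k$. For $2\le h<k$ we get $f_h+1\le2^k(f_{h+1}+1)$, and hence $f_h+1\le2^{k(k-h)}$. For $h=1$, inequality \eqref{eq:count} gives
\[
f_1\le2(4C)^{k-1}(C+2Cf_2)\le(4C)^k(f_2+1)\le2^{k^2}\cdot2^{k(k-2)} .
\]
Therefore $\sum_hf_h\le k\,2^{2k^2-2k}<T$, which contradicts Lemma~\ref{lem:fail}.

So the allocation ceases to be $C$-bounded within $nCT^2+2$ goods. The adversary may announce this number as $m$ and fill the remaining steps with goods of value $0$. By Lemma~\ref{lem:equiv}, the final allocation is not $\frac1{C-1}$-\EFoo. \qed

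\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix a finite sequence of goods. Every prefix is again such a sequence, so it suffices to consider the final allocation. In sums over steps, relative values are taken at their own steps. A \emph{period} of a ticket is a maximal interval of steps at whose beginnings the ticket has the same stamp. A ticket of level $a$ is used exactly $\mu(a)$ times in each period except possibly the last, in which it is used at most that often.

We first bound the total relative value that an agent can receive.

\begin{lemma}\label{lem:budget}
Let $b\le L$ be a positive integer. The sum of $\rho_j$ over the steps at which $j$ receives a good with $\rho_j>2^{-b}$ is at most $2b$.
\end{lemma}
\begin{proof}
Since $\rho_j\le2^{-e_j}$, these steps lie in epochs $0,\dots,b-1$ of $j$. In an epoch $e<L$, the goods she receives before the last one are worth less than $2^e$ in total. The last is worth at most $1\le2^e$. So each epoch contributes at most $2$.
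\end{proof}

The next lemma will limit the claims that can overtake a waiting ticket.

\begin{lemma}\label{lem:claims}
If $r_1,\dots,r_N\in(2^{-L},1]$ satisfy $\sum_{s<t}r_s<Q\,r_t^{1+\gamma}$ for all $t\in[N]$, then $N\le8^W$.
\end{lemma}
\begin{proof}
If a term in $(2^{-a-1},2^{-a}]$ is preceded by $c$ terms in the same interval, then $c\,2^{-a-1}<Q2^{-a}$. So each such interval contains at most $2Q$ terms, and at most $8W^3Q$ terms exceed $2^{-4W^3}=Q^{-2/\gamma}$.

If $r_t\le Q^{-2/\gamma}$, then every earlier term is less than $r_t^{1+\gamma/2}$. Along the subsequence of these terms, $\log(1/r_t)$ lies in $[1,L)$ and is divided by at least $1+\gamma/2$ each time. Since $\log(1+\gamma/2)\ge\gamma/2$, there are at most $1+(2/\gamma)\log L=1+2W^4$ of them. Hence $N\le8W^34^W+2W^4+1\le8^W$, as $W\ge16$.
\end{proof}

We now bound the potential.

\begin{lemma}\label{lem:potential}
Initially and after every step, $\Phi\le3n^2L$. In particular, $\ln\Phi\le L$.
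\end{lemma}
\begin{proof}
Let $\Phi^*$ be the largest of these values of $\Phi$. Write $w^s$ and $\lambda^s$ for the weights and row sums just before step $s$. Define
\[
P^s(i,\ell)=w^s_{i\ell}/\lambda^s_i,\qquad K^s=\sum_{r\ge0}(P^s/2)^r .
\]
Off-diagonal weights stay positive, so $P^s$ is a stochastic matrix and each row of $K^s$ sums to $2$. Vectors below are nonnegative row vectors, $\|\cdot\|$ is the sum of entries, and inequalities are entrywise.

Let $y^s_\ell$ be the total weight added to column $\ell$ at step $s$, whether by factors $1+x_i$ or by a change of epoch. If step $s$ is a claim by $j$, let $z^s_\ell=x_jw^s_{j\ell}$, and otherwise let $z^s=0$. A claim increases column $j$ and scales row $j$, which share only the zero diagonal entry. Thus step $s$ changes $\Phi$ by exactly $\|y^s\|-8\|z^s\|$. Put
\[
h^s=y^s/L+z^s/Q .
\]

\emph{Step 1: The cost of one ticket step.}
Let $t$ be a ticket step with recipient $j^*$ and stamp $\tau$. Let $D_t$ be the weight added by its factors $1+x_i$. In this part of the proof, $\rho_i$, $x_i$ and $\Gamma$ refer to step $t$. Define
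\[
f_\ell=\sum_{i\text{ light}}\rho_i^\gamma x_i\,w^t_{i\ell}\qquad(\ell\in[n]).
\]
Every $i\in\Gamma(j^*)$ has $\rho_i\ge\rho_{j^*}/L>L^{-6}$, and so $\rho_i^\gamma\ge2^{-6}$. Hence $D_t\le64f_{j^*}$.

For $\tau<s\le t$, let $\pi_i(s)\le1$ be the product of the factors by which claims of $i$ scale row $i$ at steps $s,\dots,t-1$. The part of $w^t_{i\ell}$ that survives from the time of the stamp is $o_{i\ell}=\pi_i(\tau+1)\,w^{\tau+1}_{i\ell}$. All other updates add weight. Therefore $o_{i\ell}\le\pi_i(s)w^s_{i\ell}$ and $\lambda_i^t\ge\pi_i(s)\lambda_i^s$. Writing $P(i,\ell)=o_{i\ell}/\lambda_i^t$, we obtain
\begin{equation}\label{eq:old}
o\le w^s\quad\text{and}\quad P\le P^s\qquad\text{for all }\tau<s\le t .
\end{equation}
We also have $\sum_i(w^t_{i\ell}-o_{i\ell})\le\sum_{\tau<s<t}y^s_\ell$. Since $\rho_i^\gamma x_i\le1/L$ for light $i$,
\[
f_\ell\le\frac1L\sum_{\tau<s<t}y^s_\ell+\sum_{i\text{ light}}\rho_i^\gamma x_i\,o_{i\ell}.
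\]
We bound the term of each light agent $i$ by the first case below that applies.
\begin{description}
\item[Case 1: $\rho_i\le2^{-L}$.] The term is at most $L2^{-L}w^t_{i\ell}$.
\item[Case 2: $R_i(\tau)\ge Q\rho_i^{1+\gamma}$.] Then $\rho_i^\gamma x_i\le LR_i(\tau)/Q$. By \eqref{eq:old}, the term is at most $Q^{-1}\sum_sz^s_\ell$, where $s$ ranges over the claims of $i$ with $\tau<s<t$.
\item[Case 3: $i$ is $\tau$-eligible.] The ticket was used, so $i$ is not cheap: $4\lambda_i^tx_i<\sum_{i'\in\Gamma(i)}w^t_{i'i}x_{i'}$. As $\rho_i>2^{-L}$, every $i'\in\Gamma(i)$ has $\rho_i^\gamma\le(L\rho_{i'})^\gamma=2\rho_{i'}^\gamma$. Hence $\rho_i^\gamma x_i\le f_i/(2\lambda_i^t)$, and the term is at most $f_iP(i,\ell)/2$.
\end{description}
Let $\eta_\ell=L2^{-L}\sum_iw^t_{i\ell}$, so that $\|\eta\|\le L2^{-L}\Phi^*$. The three cases give
\[
f\le\eta+\sum_{\tau<s<t}h^s+\tfrac12fP .
\]
The rows of $P$ sum to at most $1$, so we may iterate this inequality and the remainder tends to zero. Using \eqref{eq:old} separately for each summand yields $f\le\eta K^t+\sum_{\tau<s<t}h^sK^s$. Thus
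\begin{equation}\label{eq:one}
D_t\le128L2^{-L}\Phi^*+64\sum_{\tau<s<t}(h^sK^s)_{j^*}.
\end{equation}
The vector $h^sK^s$ depends only on $s$, and not on the ticket step being charged.

\emph{Step 2: Summing over ticket steps.}
If $D_t>0$, then $j^*$ has a very light observer, so $\rho_{j^*}\le L^{-4}$. The level of the ticket then lies in $[4W^2,5W^2)$, and its quota is at most $2^W$. Fix a step $s$ and an agent $j^*$. For any one ticket, all uses $t$ with $\tau<s<t$ lie in the period containing $s$. So the term $(h^sK^s)_{j^*}$ occurs in \eqref{eq:one} for at most $W^22^W$ steps $t$ with $D_t>0$. Also, each ticket step has $\rho_{j^*}>L^{-5}>2^{-L}$, so by Lemma~\ref{lem:budget} there are at most $2nL^6$ ticket steps.

Fix any prefix of the run. Let $D$, $Y$ and $Z$ be the sums of $D_t$, $\|y^s\|$ and $\|z^s\|$ over that prefix. Since $\|h^sK^s\|=2\|h^s\|$, summing \eqref{eq:one} over the steps with $D_t>0$ gives
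\[
D\le256\,nL^72^{-L}\Phi^*+128W^22^W\Bigl(\frac YL+\frac ZQ\Bigr)\le\frac38\Phi^*+\frac Y4+Z .
\]
Here we used $n\le2^{L/2}$, $L\ge2^{256}$ and $128W^22^W\le Q\le L/4$.

\emph{Step 3: Closing the bound.}
Changes of epoch add at most $n^2L$ in total. Since claimants are cheap, the factors $1+x_i$ in claims add at most $4Z$. Hence
\[
Y\le n^2L+4Z+D\le n^2L+5Z+\tfrac14Y+\tfrac38\Phi^* ,
\]
and so $Y\le\frac43n^2L+\frac{20}3Z+\frac12\Phi^*$. At the end of the prefix,
\[
\Phi\le n^2+Y-8Z\le n^2+\tfrac43n^2L+\tfrac12\Phi^* .
\]
Choosing a prefix that attains $\Phi^*$ gives $\Phi^*\le2n^2+\frac83n^2L\le3n^2L$. Finally, $\ln(3n^2L)\le\ln(3L)+L\ln2\le L$.
\end{proof}

We combine the three lemmas within a single epoch of the envious agent.

\begin{lemma}\label{lem:epoch}
Fix agents $i\ne j$, and consider the steps that begin with $i$ in a given epoch. Let $U$ be the sum of $\rho_i$ over those steps at which $i$ receives the good. Then the sum of $\rho_i$ over those at which $j$ receives the good is at most $20WU+47W$.
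\end{lemma}
\begin{proof}
Assign each step of the epoch at which $j$ receives the good to the first case that applies.
\begin{description}
\item[Case 1: A greedy step.] Here $\rho_i\le\rho_j$ and $\rho_j>2^{-5W}$. By Lemma~\ref{lem:budget}, these steps contribute at most $10W$.

\item[Case 2: The step multiplies $w_{ij}$ by $1+x_i$.] At the start of the epoch $w_{ij}\ge1$, and only claims by $i$ decrease it. For $0\le x\le1/16$ we have $\ln(1+x)\ge x/2$ and $\ln(1-8x)\ge-16x$. If these steps contribute $V$, Lemma~\ref{lem:potential} gives $LV/2-16LU\le L$. So $V\le32U+2$.

\item[Case 3: A claim with $i$ light, or a ticket step with $i$ very light.] Since Case~2 does not apply, $i\notin\Gamma(j)$. So $\rho_i<\rho_j/L$ and $\rho_j>2^{-L}$. By Lemma~\ref{lem:budget}, these steps contribute at most $2$.

\item[Case 4: A ticket step with $\rho_i\le2^{-W}\rho_j$.] Here $\rho_j>2^{-5W^2}$. By Lemma~\ref{lem:budget}, these steps contribute at most $10W^22^{-W}\le1$.

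\item[Case 5: All other steps.] Now $L^{-5}<\rho_i\le2^{-5W}$, so some ticket $(i,a)$ is active. Fix $a$ and one period of $(i,a)$. We count the steps of this case in that period at which $(i,a)$ is active.

In a ticket step, $j$ uses a ticket $(j,a')$ that stands ahead of $(i,a)$. Since $\rho_j<2^W\rho_i$, we have $a'\ge a-W$. After at most $\mu(a')$ uses, this ticket moves behind $(i,a)$ and stays there for the rest of the period. The number of ticket steps is thus at most
\[
\sum_{a'\ge a-W}\mu(a')\le\frac{4\cdot2^{5W-a/W}}{1-2^{-1/W}}\le8W\mu(a),
\]
where the sum is over ticket levels and we used $1-2^{-1/W}\ge1/(2W)$.

In a claim, $i$ is not light, so $a<2W^2$ and $\mu(a)\ge8^W$. The claim is made under rule~3, so $j$ is $\tau$-eligible for some $\tau$ no later than the stamp of $(i,a)$. Hence $R_j(\tau)$ includes all earlier claims of $j$ in the period. By Lemma~\ref{lem:claims}, there are at most $8^W\le\mu(a)$ such claims.

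Each period therefore contributes at most $9W\mu(a)2^{-a}$. If $(i,a)$ is used $n_a$ times in the epoch, then at most $2+n_a/\mu(a)$ of its periods meet the epoch. Moreover, $\sum_an_a2^{-a}\le2U$ and $\sum_a\mu(a)2^{-a}\le2^{5W}\sum_{a\ge5W}2^{-a}=2$. So this case contributes at most
\[
9W\sum_a(n_a+2\mu(a))2^{-a}\le18WU+36W .
\]
\end{description}
The five cases total at most $(18W+32)U+46W+5\le20WU+47W$.
\end{proof}

Multiply the bound of Lemma~\ref{lem:epoch} for epoch $e$ by $2^e$, and sum over the epochs that $i$ has reached. These satisfy $\sum_e2^e\le2(1+v_i(A_i))$, so
\[
v_i(A_j)\le20W\,v_i(A_i)+94W\,(1+v_i(A_i))\le114W\,(v_i(A_i)+1).
\]
The allocation is thus $114W$-bounded, and the statement about \EFp{} follows from Lemma~\ref{lem:equiv}. \qed

\end{document}
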